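# The Price of Impatience in Coupling from the Past for Fast Two-Component Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user of Coupling from the Past (CFTP) who discards long runs may no longer sample the target distribution. Thönnes constructed an interruptible algorithm for the penetrable spheres mixture model to avoid this bias, and asked when CFTP itself is free of it. We answer the question asymptotically for local two-component Gibbs samplers on tori of large volume $V$. We assume that the sampler is *fast*: on one torus of side $L$ it coalesces within $L/8$ sweeps with high enough probability. For the mixture model this is equivalent to exponential decay of the influence of the boundary. For every fast sampler, monotone or not, the output and the number of sweeps become independent in total variation as $V\to\infty$. For the mixture model in the fast regime we find the exact size of the bias. Suppose that the budget of $N$ sweeps tends to infinity, with $N\le L/24$, and suffices with probability $s$. Then the bias is asymptotic to $2\Phi(\kappa\log(1/s)/\sqrt V)-1$ for a constant $\kappa>0$, so it tends to zero if and only if $\log(1/s)=o(\sqrt V)$. In the same regime the success probabilities of CFTP and of Thönnes' algorithm have Gumbel profiles which are a bounded number of sweeps apart.

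**Keywords:** Perfect Simulation, Coupling from the Past, User Impatience Bias, Gibbs Sampler, Penetrable Spheres Mixture Process, Time Reversal, Renewal Theory, Separation.

**AMS subject classifications:** Primary 60J22, Secondary 60G55, 60K35, 65C05.

## 1 Coupling from the Past and the Impatient User

The CFTP algorithm of Propp and Wilson [19] starts a Markov chain from all states at time $-N$ and drives all the paths with the same random numbers. Let $T$ be the smallest $N$ for which the paths are found to agree at time 0. Their common value $Z$ has exactly the equilibrium distribution $\pi$. However, $T$ and $Z$ need not be independent. A user who gives up after $N$ transitions has success probability and *user impatience bias*

$$s_N=\mathbb P(T\le N),\qquad \Delta_N=\big\|\mathbb P(Z\in\cdot\mid T\le N)-\pi\big\|_{TV}.$$

The usual doubling scheme, stopped after $I$ iterations, is the case $N=2^{I-1}$. The elementary bound $\Delta_N\le 1-s_N$ says little once a sizeable fraction of the runs is discarded. See Fill [12, sections 5.2 and 6.1] for bounds and examples.

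The usual response has been to change the algorithm. Fill [12] devised a rejection sampler which may be interrupted without bias. Thönnes [21] extended it to the Gibbs sampler of Häggström, van Lieshout and Møller [14] for the penetrable spheres mixture model [22], and Fill, Machida, Murdoch and Rosenthal [13] extended it to general chains. Huber [15] showed how to make long runs rare, and other perfect samplers work in linear time under spatial mixing assumptions [2, 11]. As far as we know, the size of the bias of unmodified CFTP has not been determined for any large interacting system.

Thönnes exhibited one small chain with bias and one without, and asked for criteria which exclude it [21, sections 2 and 10]. She also found by simulation that her algorithm and CFTP need about equally many iterations. We address both points in large periodic windows, throughout the regime in which the sampler is fast. For the mixture model we show that a user who discards half of all runs, or 99 per cent of them, incurs a bias of exact order $V^{-1/2}$. This concerns the law of the whole pattern, so it covers every statistic at once.

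We also obtain Gumbel laws for both algorithms. Collevecchio et al. [6] conjectured such a law for the CFTP time of heat-bath chains, and proved it for the one-dimensional random-cluster model. For the separation of product chains see Connor [7].

Several ideas are borrowed. Conditioning CFTP on its output by reversing time comes from [12, 13]. Following the support of a random map into the past comes from Lubetzky and Sly [16]. Our renewal argument is in the spirit of Ornstein–Zernike theory [4] and of work on quasi-stationarity [5, 20]. Other standard tools are credited where they are used.

## 2 Two-component Gibbs samplers

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ and $V=L^d$. We call the elements of $\Lambda$ *cells*. We write $|x|$ for the maximum norm and $B(x,r)$ for the set of cells within distance $r$ of $x$.

**Definition 2.1** *A local two-component sampler consists of a distribution $\pi$ for each $L\ge3$, and two measurable transition rules $f_0,f_1$ which do not depend on $L$. Here $\pi$ is the law of a pair $(X,Y)$ of configurations indexed by $\Lambda$, with values in standard Borel spaces. The conditional distribution of $Y$ given $X$ is sampled by*
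$$Y_x=f_0(X|_{B(x,1)},U_x),\qquad x\in\Lambda,$$
*with independent, identically distributed $U_x$. The rule $f_1$ samples $X$ given $Y$ in the same way. A sweep updates $Y$ and then $X$.*

One example is the mixture model of section 3. Another is the chequerboard Gibbs sampler of a nearest-neighbour Markov random field, with blocks of $2^d$ sites as cells.

We number the half-sweeps backwards in time and call
$$\eta_0,\eta_1,\eta_2,\ldots\;=\;Y_0,X_{-1},Y_{-1},\ldots$$
the *layers*. Thus $\eta_k$ is computed from $\eta_{k+1}$ and the noise $U_k=(U_{k,x})$. A run of $N$ sweeps produces $Y_0$ from $\eta_n$, where $n=2N-1$. It then produces $X_0$ from $Y_0$ with fresh noise.

**Definition 2.2** *A local coalescence test is a family of events $D_x(j,k)$, $j\le k$, read as "cell $x$ of layer $j$ is undecided when layer $k$ is unknown". They are given by a rule which depends only on $k-j$ and the parity of $j$. The event $D_x(j,j)$ is certain, and:*

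*(T1) $D_x(j,k)$ is determined by the $U_{i,y}$ with $j\le i<k$ and $|y-x|\le i-j$. Outside this event, $\eta_j(x)$ does not depend on $\eta_k$.*

*(T2) For $i\le j\le k$ we have $D_x(i,k)\subseteq D_x(i,j)\cap\bigcup_{y\in B(x,j-i)}D_y(j,k)$.*

Comparing the extreme paths of a monotone sampler gives such a test. So do the usual cell-by-cell bounding chains for non-monotone samplers. We let $T$ be the smallest $N$ for which none of the events $D_x(0,2N-1)$ occurs, and put $Z=(X_0,Y_0)$. Given $Y_0$, the component $X_0$ is independent of $T$. Hence $\Delta_N$ is also the bias of $Y_0$ alone.

**Definition 2.3** *The sampler, with its test, is fast if $\mathbb P(T>N_0)<6^{-d}$ for some $N_0$ on some torus of side $L\ge 8N_0$.*

This condition can be examined on a single torus. We shall see that it implies $T=O(\log V)$ in probability. If it fails, then on every torus $T$ exceeds $L/8$ with probability at least $6^{-d}$.

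**Theorem 2.4** *For every fast local two-component sampler there are $C,c>0$ such that*
$$\Delta_N^2\le Ce^{-cN}\log(1/s_N) \tag{1}$$
*whenever $L\ge 8N_0$ and $s_N>0$. Moreover*
$$\big\|\mathcal L(T,Z)-\mathcal L(T)\otimes\pi\big\|_{TV}\to0\qquad\text{as }L\to\infty .$$

By section 9 this applies, for instance, to the chequerboard heat-bath sampler of the ferromagnetic Ising model at every temperature above the critical one.

## 3 The penetrable spheres mixture model

We take the interaction radius as the unit of length. The window is the torus $(\mathbb R/L\mathbb Z)^d$ with $L$ an integer, and the cell $x$ is the cube $x+[0,1)^d$. Let $G$ be the closed Euclidean unit ball.

Under $\pi$, the patterns $X$ and $Y$ are independent Poisson processes of intensities $\beta_1,\beta_2>0$, conditioned on $Y\cap(X\oplus G)=\emptyset$. Each marginal is an attractive area-interaction process. The Gibbs sampler of [14] is
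$$\eta_k=\Pi_k\setminus(\eta_{k+1}\oplus G),$$
where the $\Pi_k$ are independent Poisson processes, of intensity $\beta_2$ for even $k$ and $\beta_1$ for odd $k$.

Each half-sweep reverses inclusion. So if layer $k$ is unknown, layer $j<k$ lies between two extreme values $\eta_j^-\subseteq\eta_j^+$. These arise from $\eta_{k-1}=\emptyset$ and $\eta_{k-1}=\Pi_{k-1}$, in an order which depends on parity. We let $D_x(j,k)$ be the event that they differ in cell $x$. Then $T$ is the exact coalescence time.

Thönnes' algorithm accepts a proposal of $N$ sweeps with probability
$$t_N=\frac{\mathbb P(Y_N=\emptyset\mid X_0=\emptyset)}{\pi(Y=\emptyset)}, \tag{2}$$
which is one minus the separation [21, proof of Lemma 8.2 and Definition 9.1]. Let $\Phi$ be the standard normal distribution function. Our main result is the following.

**Theorem 3.1** *Suppose that the sampler of the mixture model is fast. There are constants $\rho\in(0,1)$ and $a,b,\sigma\in(0,\infty)$, depending only on $d,\beta_1,\beta_2$, such that as $N\to\infty$, uniformly in $L\ge24N$,*
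$$\log(1/s_N)\sim aV\rho^N,\qquad \log(1/t_N)\sim bV\rho^N,\qquad \Delta_N\sim 2\Phi\Big(\frac\sigma2\sqrt V\rho^N\Big)-1 .$$

Here $\sim$ means that the ratio tends to 1. The formula in the abstract follows with $\kappa=\sigma/2a$.

**Corollary 3.2** *Under the same hypothesis, put $N_*=\log V/\log(1/\rho)$.*

*(a) Let $N\to\infty$ with $L\ge 24N$. Then $\Delta_N\to0$ if and only if $\log(1/s_N)=o(\sqrt V)$, or equivalently $N-N_*/2\to\infty$. In that case*
$$\Delta_N\sim\frac{\sigma}{a\sqrt{2\pi}}\;\frac{\log(1/s_N)}{\sqrt V}.$$
*If instead $\log(1/s_N)/\sqrt V\to\infty$, then $\Delta_N\to1$.*

*(b) As $L\to\infty$, uniformly in $N\ge 1$,*
$$s_N=\exp(-a\rho^{N-N_*})+o(1),\qquad t_N=\exp(-b\rho^{N-N_*})+o(1).$$

**Proof:** Part (a) is immediate, and so is (b) for bounded $N-N_*$. Uniformity follows because $s_N$ and $t_N$ increase with $N$. For $t_N$ this is shown by Lemma 8.2. □

Thus the bias disappears at half the typical running time, when almost no run has yet finished.

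Section 4 describes CFTP conditioned on its output, and section 5 deduces Theorem 2.4. Section 6 finds the exact rate at which a cell becomes decided. Section 7 shows how this rate depends on the output, and section 8 combines these steps to prove Theorem 3.1. Section 9 identifies the parameters for which the sampler is fast.

Throughout sections 4–8 the sampler is fast and $L\ge8N_0$. Positive constants $C,c$ may change from line to line. They never depend on $L$, $N$ or the output.

## 4 The time reversal step

Put $p_n=\max_{j=0,1}\mathbb P(D_0(j,j+n))$. The first lemma is a finite-size criterion of a familiar type, compare [1].

**Lemma 4.1** $p_n\le Ce^{-cn}$.

**Proof:** For even $m$ let $\bar p_m=\mathbb P\big(\bigcup_{|x|\le m}D_x(0,m)\big)$. By (T2), the event defining $\bar p_{2m}$ implies the two independent events
$$\bigcup_{|x|\le2m}D_x(0,m)\qquad\text{and}\qquad\bigcup_{|y|\le 3m}D_y(m,2m).$$
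Covering by translates of $B(0,m)$ gives $\bar p_{2m}\le 6^d\bar p_m^2$.

For $m=2N_0$ the number $\bar p_m$ is the same for all $L\ge8N_0$, and it is less than $6^{-d}$. Therefore $6^d\bar p_{2^im}\le(6^d\bar p_m)^{2^i}$ decays exponentially in $2^i$. Property (T2) extends the bound to all $n$ and to $j=1$. □

For a configuration $z$ let $\mathbb P_z$ be the law of the following construction, which is the first phase of the algorithm in [13]. We call its independent inputs $U',U''$ the *reversed noise*.

```
Reversal(z):
   η_0 ← z
   for k = 0, 1, 2, ...
      draw η_{k+1} given η_k by the Gibbs rule, using U'_{k+1}
      for each cell x, use U''_{k,x} to draw U_{k,x} conditionally
         on its producing η_k(x) from η_{k+1}
```

In equilibrium each pair of consecutive layers has law $\pi$. Read in order of increasing $k$, the layers therefore form a Markov chain with the same two kernels. Given the layers, the $U_{k,x}$ are independent with the stated conditional laws. Hence $\mathbb P_z$ is a version of the conditional law given $Y_0=z$.

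The construction can equally be started from $\eta_j=z$, and we then write $\mathbb P^j_z$. It has three properties.

* *Locality.* Under $\mathbb P_z$, the event $D_x(0,k)$ is a function of $z$ and the reversed noise in $B(x,2k)$.
* *Markov property.* Let $\mathcal G_k$ be generated by $U'_1,\dots,U'_k$ and $U''_0,\dots,U''_{k-1}$. It contains $D_x(0,k)$. Given $\mathcal G_k$, the sequence $(U_i)_{i\ge k}$ has law $\mathbb P^k_{\eta_k}$.
* *Forgetting.* Constructions with the same reversed noise and different $z$ agree in cell $y$ of layer $k$ outside an event $D'_y(k)$. This event is the test applied to $U'_k,\dots,U'_1$. It has probability at most $p_k$ and depends only on the noise in $B(y,k)$.

Put $u_n=\max_{j=0,1}\sup_z\mathbb P^j_z(D_0(j,j+n))$. The next lemma says that no output makes a given cell likely to be undecided.

**Lemma 4.2** $u_n\le Ce^{-cn}$.

**Proof:** We take $j=0$, the other case being the same. Let $m=\lfloor n/2\rfloor$. The event $D_0(0,n)$ implies $E=\bigcup_{|y|\le m}D_y(m,n)$, which is a function of the reversed noise and of $\eta_m$ on $B(0,2n)$. Run the construction from $z$ and from an equilibrium sample with the same reversed noise. This gives
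$$\mathbb P_z(E)\le\mathbb P(E)+(4n+1)^dp_m\le(4n+1)^d(p_{n-m}+p_m).\qquad\square$$

**Lemma 4.3** *Let $(X,Y)\sim\pi$ and let $\varphi$ be bounded and measurable.*

*(a) If $Y^x$ is $Y$ with cell $x$ redrawn given $X$, then*
$$\operatorname{Var}\varphi(Y)\le C\sum_x\mathbb E\big(\varphi(Y^x)-\varphi(Y)\big)_+^2 .$$

*(b) If changing one cell changes $\varphi$ by at most $\delta$, then*
$$\mathbb E\,e^{\varphi(Y)-\mathbb E\varphi(Y)}\le e^{CV\delta^2}.$$

**Proof:** (a) The one-sweep kernel $P$ of the $Y$-chain is self-adjoint and non-negative. For centred $\varphi$ we have $|P^N\varphi|\le 2\|\varphi\|_\infty Vp_{2N}$. By Lemma 4.1, the spectral measure of $\varphi$ is carried by $[0,e^{-c}]$. So
$$\operatorname{Var}\mathbb E[\varphi\mid X]=\langle\varphi,P\varphi\rangle\le e^{-c}\operatorname{Var}\varphi,$$
and therefore $\operatorname{Var}\varphi\le C\,\mathbb E\operatorname{Var}(\varphi\mid X)$. Given $X$ the cells of $Y$ are independent, and the Efron–Stein inequality [3] finishes the proof.

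(b) Let $\varphi_k(z)$ be the mean of $\varphi(\eta_0)$ when the sampler is started from $\eta_k=z$. Changing one cell changes $\varphi_k$ by at most $\delta_k=(2k+1)^dp_k\delta$. Given the deeper layers, $\eta_k$ has independent cells and $\varphi_k(\eta_k)$ has mean $\varphi_{k+1}(\eta_{k+1})$. By the bounded differences inequality [3], the conditional mean of $e^{\varphi_k(\eta_k)-\varphi_{k+1}(\eta_{k+1})}$ is at most $e^{V\delta_k^2/8}$. Multiply these bounds over $k$. The claim follows since $\sum_k\delta_k^2\le C\delta^2$ and $\varphi_k\to\mathbb E\varphi$ uniformly. □

## 5 Asymptotic independence

Fix $n=2N-1$ and write
$$D_x=D_x(0,n),\qquad A_S=\bigcap_{x\in S}D_x^c,\qquad H(z)=-\log\mathbb P_z(A_\Lambda).$$
Then $s_N=\mathbb Ee^{-H(Y)}$, and the impatient user's $Y_0$ has density $e^{-H}/s_N$ with respect to equilibrium.

Under $\mathbb P_z$, the event $D_x$ is independent of the family $\{D_y:|y-x|>4n\}$. Put $\nu=(8n+1)^d$. By Lemma 4.2, $\nu u_n\le1/4$ for all large $n$. The next lemma is the usual induction behind the local lemma [9].

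**Lemma 5.1** *If $\nu u_n\le1/4$, then $\mathbb P_z(A_S)>0$ and $\mathbb P_z(D_x\mid A_S)\le2\,\mathbb P_z(D_x)$ for all $z,x,S$.*

**Proof:** We use induction on $|S|$. Positivity follows from the bound for smaller sets. Let $S_1=S\cap B(x,4n)$ and $S_2=S\setminus S_1$. If $S_1$ is empty, the bound follows from independence. Otherwise
$$\mathbb P_z(D_x\mid A_S)\le\frac{\mathbb P_z(D_x)}{\mathbb P_z(A_{S_1}\mid A_{S_2})}\le\frac{\mathbb P_z(D_x)}{1-2\nu u_n}.\qquad\square$$

**Proof of Theorem 2.4:** For bounded $N$, inequality (1) follows from $\Delta_N^2\le1-s_N\le\log(1/s_N)$. So assume $\nu u_n\le 1/4$.

Let $z'$ differ from $z$ only in cell $x$, and put $S=\Lambda\setminus B(x,2n)$. By locality, $\mathbb P_{z'}(A_\Lambda)\le\mathbb P_{z'}(A_S)=\mathbb P_z(A_S)$. Lemma 5.1 then gives
$$H(z)-H(z')\le-\log\mathbb P_z(A_\Lambda\mid A_S)\le h_x(z):=4\sum_{y\in B(x,2n)}\mathbb P_z(D_y).$$
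Note that $h_x\le 4\nu u_n\le1$.

Colour the cells with $\nu$ colours so that cells of one colour are more than $4n$ apart. Independence within the best colour class shows that $\sum_y\mathbb P_z(D_y)\le\nu H(z)$. Hence
$$\sum_xh_x(z)^2\le16\nu^3u_nH(z).$$

Apply Lemma 4.3(a) to $\varphi=e^{-H/2}$. Since $(\varphi(z')-\varphi(z))_+\le\varphi(z)h_x(z)$, we obtain
$$\operatorname{Var}\varphi\le C\nu^3u_n\,\mathbb E[He^{-H}]\le C\nu^3u_n\,s_N\log(1/s_N).$$
The last step is Jensen's inequality for the concave function $s\log(1/s)$. The Hellinger bound on total variation gives
$$\Delta_N^2\le1-(\mathbb E\varphi)^2/s_N=\operatorname{Var}\varphi/s_N ,$$
and Lemma 4.2 yields (1).

For the second assertion let $\mu_N=\mathbb P(T\le N,Z\in\cdot)-s_N\pi$, with $\mu_0=0$. The distance in question equals
$$\sum_N\|\mu_N-\mu_{N-1}\|_{TV}\le C\sum_Ne^{-cN}s_N\sqrt{\log(1/s_N)} ,$$
where terms with $s_N=0$ are zero. Fix $N$. For large $L$ the probability $\mathbb P(D_0)$ does not depend on $L$. If it is zero, then $s_N=1$. Otherwise $s_N\to0$, by independence of distant cells. So every term tends to zero, and dominated convergence applies. □

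## 6 The renewal step

In sections 6–8 we consider the mixture model, and in sections 6 and 7 we work in $\mathbb R^d$. The numbers $p_n,u_n$ are local, so Lemmas 4.1 and 4.2 still hold. Since $p_n\to0$, the noise determines stationary layers $\eta_k$. Their local law, jointly with the noise, is the total variation limit of that on large tori. In particular $\mathbb P_z$ remains a version of the conditional law given $\eta_0=z$. Put
$$\theta=\limsup_n p_n^{1/n}<1,\qquad\rho=\theta^2 .$$

Let $K$ be a finite union of cells. Given $\Pi_0,\dots,\Pi_k$, let $F_k$ be the map which sends a value $\eta_k\subseteq\Pi_k$ to the resulting $\eta_0\cap K$. Let $S_k\subseteq \Pi_k$ be the finite set of points on whose presence $F_k$ really depends. We also use the *point start*, in which $\Pi_0\cap K$ is replaced by a single point at the origin.

In this section $k$ is even, so $F_k$ is increasing. We write $\mathcal F_k=\sigma(\Pi_0,\dots,\Pi_k)$.

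We call $k$ a *renewal* if $S_k$ is a single point $w$. Then $F_k$ takes two values $o^0\subsetneq o^1$, according as $w$ is absent or present. The later supports evolve as a translate of the point start, independently of $\mathcal F_k$.

**Lemma 6.1** *For each $M$ there is $\delta>0$ such that $\mathbb P(|S_{k+2}|=1\mid\mathcal F_k)\ge\delta$ whenever $S_k$ is non-empty and has diameter at most $M$.*

**Proof:** Choose a cube $Q\supseteq S_k\oplus G$ of side $M+2$. The output is a function $F$ of $\eta_{k+1}\cap Q$. If $y\oplus G\supseteq Q$, then $F(y)=F_k(\emptyset)\ne F_k(\Pi_k)=F(\emptyset)$.

Reveal the points of $\Pi_{k+1}\cap Q$ in order of their first coordinate. Stop at the first point $w$ at which $F$ of the revealed set differs from $F(\emptyset)$. We stop with probability at least
$$c_1=\mathbb P\big((\Pi_{k+1}\cap Q)\oplus G\supseteq Q\big)>0 .$$
Choose $\varepsilon\in(0,1)$ so that, with probability at least $1-c_1/2$, no two points of $\Pi_{k+1}\cap Q$ have first coordinates within $\varepsilon$. With probability at least $c_1/2$ we then stop at a point $w$ which leads its predecessors by at least $\varepsilon$. Given this, $Q$ contains no later point with probability at least $e^{-\beta_1\operatorname{vol}Q}$.

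Now suppose that $\Pi_{k+2}$ has exactly one point $v$ in $Q\oplus G$, and that $v$ lies in the cap $\{v\in w+G:v_1>w_1+1-\varepsilon\}$. This has a fixed positive probability. Among the points of $\Pi_{k+1}\cap Q$, the point $v$ removes $w$ and no other. Hence $S_{k+2}=\{v\}$. □

For the point start put $\alpha_k=\mathbb P(|S_k|=1)$ and $r_k=\mathbb P(S_k\neq\emptyset)$. Lemma 6.1 gives $\alpha_2>0$, and clearly $\alpha_{j+k}\ge\alpha_j\alpha_k$. We have $r_k\le3^dp_k$, while the Mecke formula gives $\mathbb P(D_0(0,k+1))\le\beta_2r_k$. With (T2) this shows that
$$\theta=\limsup_k r_k^{1/k}\ge\alpha_2^{1/2}>0 .$$

A widely spread support is costly, because its distant parts must survive independently. To express this, let $\hat S_k$ be the set of cells which meet $S_k$, and put
$$\omega_k=\sum_{x,y\in\hat S_k}(1+|x-y|).$$

**Lemma 6.2** *There are $\vartheta<\theta$ and an even $m$ such that, for either start,*
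$$\mathbb E[\omega_{k+m}\mid\mathcal F_k]\le\vartheta^m\omega_k+C\,\mathbb P(|S_{k+m}|=1\mid\mathcal F_k). \tag{3}$$

**Proof:** Let $E_x=\bigcup_{y\in B(x,1)}D_y(k+1,k+m+1)$. These events are independent of $\mathcal F_k$ and have probability at most $3^dp_m$. Also $E_x$ and $E_y$ are independent if $|x-y|>2m$.

The set $\hat S_{k+m}$ is covered by the sets $B(x,m)$ for which $x\in\hat S_k$ and $E_x$ occurs. Therefore
$$\omega_{k+m}\le(2m+1)^{2d+1}\sum_{x,y\in\hat S_k}(1+|x-y|)\,1_{E_x\cap E_y}.$$
Separating distant and close pairs, and using $|\hat S_k|\le\sqrt{\omega_k}$, we get
$$\mathbb E[\omega_{k+m}\mid\mathcal F_k]\le C_dm^{3d+2}\big(p_m^2\omega_k+\sqrt{\omega_k}\big).$$
Fix $\vartheta\in(\theta^2,\theta)$, and then an even $m$ with $C_dm^{3d+2}p_m^2\le\vartheta^m/2$. The right side is at most $\vartheta^m\omega_k$ when $\omega_k$ is zero or exceeds some constant $M$. When $0<\omega_k\le M$ it is bounded. In that case the probability in (3) is bounded below, by repeated use of Lemma 6.1. □

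**Lemma 6.3** *We have $p_n\le C\theta^n$, and $\theta^{-k}\alpha_k$ converges to a positive limit along even $k$.*

**Proof:** Use the point start. Iterating (3) gives
$$r_k\le\mathbb E\omega_k\le C\sum_{i\le k,\ i\text{ even}}\vartheta^{k-i}\alpha_i. \tag{4}$$
By supermultiplicativity $\alpha_k\le\theta_1^k$, where $\theta_1=\lim\alpha_k^{1/k}\le\theta$. Since $\vartheta<\theta$, inequality (4) forces $\theta_1=\theta$. It also gives $r_k\le C\theta^k$, whence $p_n\le C\theta^n$.

The set $S_{k+j}$ is contained in the union of the supports generated by the individual points of $S_k$. So $\mathbb E|S_k|$ is submultiplicative. As it is at least $r_k$, it follows that $\mathbb E|S_k|\ge\theta^k$. On the other hand $\mathbb E|S_{k+2}|\le5^d\beta_2\,\mathbb E\omega_k$. By (4), $\theta^{-k}\alpha_k$ cannot tend to zero.

Let $\tau$ be the first positive renewal. Then $\theta^{-k}\alpha_k$ is the renewal sequence with weights $\theta^{-k}\mathbb P(\tau=k)$. It is bounded and does not tend to zero, so the weights sum to 1 and have finite mean. The weight at $k=2$ is positive, and the renewal theorem [10, chapter XIII] applies. □

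For the point start, let $q_k^0$ be the probability that $S_k\ne\emptyset$ and the point is absent from the stationary layer. Let $q^1_k$ be the probability that $S_k\ne\emptyset$ and it is present.

**Proposition 6.4** *We have $q_k^0\ge c\theta^k$. Moreover, let $\psi$ be a bounded measurable function of the restriction of $(\eta_0^-,\eta_0,\eta_0^+)$ to $K$, where layer $n$ is the unknown one. Suppose that $\psi$ vanishes when $\eta_0^-=\eta_0^+$ on $K$. Then $\theta^{-n}\mathbb E\psi$ converges along odd $n$.*

**Proof:** Let $\tau$ be the first renewal, excluding $0$ for the point start. For either start,
$$\sum_{i\le k}\mathbb P(\tau=i)\alpha_{k-i}\le\mathbb P(S_k\ne\emptyset)\le C_K\theta^k .$$
Since $\alpha_j\ge c\theta^j$, we get $\sum_i\theta^{-i}\mathbb P(\tau=i)<\infty$.

Put $e_k=\mathbb E[\omega_k;\tau>k]$. By (3), $e_{k+m}\le\vartheta^me_k+C\,\mathbb P(k<\tau\le k+m)$. Hence $\sum_k\theta^{-k}e_k<\infty$.

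At a renewal of the point start, the initial point is present exactly when the surviving point is. Decomposing at the last renewal gives
$$q_k^0=\sum_{j\le k}\alpha_{k-j}\,\mathbb P(S_j\ne\emptyset,\ \tau>j,\ \text{the point is absent}),$$
and likewise for $q^1_k$. The probability in the sum is at most $e_j$. By dominated convergence $\theta^{-k}q_k^0$ and $\theta^{-k}q^1_k$ converge. The term $j=0$ gives the lower bound.

Finally let $k=n-1$ and decompose the start from $K$ at its first renewal:
$$\mathbb E\psi=\sum_{i\le k}\mathbb E\big[\psi(o^0,o^0,o^1)\,q^0_{k-i}+\psi(o^0,o^1,o^1)\,q^1_{k-i};\ \tau=i\big]+O(e_k).$$
Divide by $\theta^k$ and use dominated convergence again. □

## 7 Conditioning on the output

For the mixture model the reversed construction reads
$$\eta_{k+1}=\Pi'_{k+1}\setminus(\eta_k\oplus G),\qquad\Pi_k=\eta_k\cup\big(\Pi''_k\cap(\eta_{k+1}\oplus G)\big),$$
with independent Poisson processes $\Pi',\Pi''$. It satisfies $\eta_k=\Pi_k\setminus(\eta_{k+1}\oplus G)$ for every $z$.

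In the next two lemmas $n$ is any positive integer. They hold equally, with the same proofs, when the construction starts from layer 1.

**Lemma 7.1** *Let $k=\lfloor|y|/10\rfloor\le n$. Then*
$$\mathbb P_z(D_0\cap D_y)\le(2k+1)^du_k^2\,u_{n-k}.$$
*Let $\psi\in[0,1]$ be a function of $(\eta^-_0,\eta_0,\eta_0^+)$ on $B(0,k)$ which vanishes outside $D_0$. If $z$ and $z'$ differ only in cell $y$, then*
$$|\mathbb E_z\psi-\mathbb E_{z'}\psi|\le2(2k+1)^{2d}p_k\,u_k\,u_{n-k}.$$

**Proof:** The case $k=0$ is trivial. By (T2) and the Markov property, every $E\in\mathcal G_k$ satisfies
$$\mathbb P_z(E\cap D_0)\le\mathbb P_z(E\cap D_0(0,k))\,(2k+1)^du_{n-k}. \tag{5}$$
For the first claim take $E=D_y(0,k)$, which is independent of $D_0(0,k)$ by locality.

For the second claim use the same reversed noise for $z$ and $z'$, and take $E=\bigcup_{w\in B(y,k)}D'_w(k)$. Outside $E$, the two versions of $\Pi_i$ coincide for $i\ge k$. For $i<k$ they coincide off $B(y,k+1)$, while $\psi$ uses these layers only in $B(0,2k)$. So the two values of $\psi$ agree outside $E$.

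The event $E$ has probability at most $(2k+1)^dp_k$. It depends only on the noise in $B(y,2k)$, so it is independent of $D_0(0,k)$. Apply (5) to $z$ and to $z'$. □

We need a comparison of local laws. Restricted to $B(0,\ell)$, the law of a layer given an adjacent layer has density at most $C_\ell$ with respect to the Poisson process. The stationary law has density between $1/C_\ell$ and $C_\ell$. The lower bound holds because the next Poisson layer misses $B(0,\ell+1)$ with positive probability.

Suppose that $\varphi\ge0$ is uniformly within $\varepsilon$ of a function $\varphi^\ell$ of the pattern in $B(0,\ell)$. Then $(\varphi^\ell-\varepsilon)_+\le\varphi\le(\varphi^\ell-\varepsilon)_++2\varepsilon$. So for probability measures $\mu,\mu'$,
$$\mu\le C_\ell\,\mu'\text{ on }B(0,\ell)\quad\Longrightarrow\quad\mu(\varphi)\le C_\ell\,\mu'(\varphi)+2\varepsilon. \tag{6}$$

**Lemma 7.2** *We have $u_n\le C\theta^n$. Consequently both bounds in Lemma 7.1 are at most $C\theta^ne^{-c|y|}$.*

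**Proof:** Let $\varphi(z)=\mathbb P^j_z(D_0(j,j+n))$, which depends only on $B(0,2n)$. Empty the cells outside $B(0,\ell)$ one at a time. By Lemma 7.1 this changes $\varphi$ by at most
$$\varepsilon=C\sum_{k=\lfloor\ell/10\rfloor}^n(k+1)^{3d}p_k\,u_k\,u_{n-k}.$$
The stationary mean of $\varphi$ is at most $p_n$. Make one reversed step, and use (T2) and (6). This gives $u_{n+1}\le3^d(C_\ell p_n+2\varepsilon)$.

Put $\tilde u_n=\theta^{-n}u_n$. Since $p_k\le C\theta^k$,
$$\tilde u_{n+1}\le C'_\ell+C\sum_{k=\lfloor\ell/10\rfloor}^n(k+1)^{3d}u_k\,\tilde u_{n-k},$$
where $C$ does not depend on $\ell$. By Lemma 4.2 we can fix $\ell$ so that the coefficients of the $\tilde u_{n-k}$ sum to at most $1/2$. Induction shows that $\tilde u_n$ is bounded. □

Let again $n=2N-1$. Undecided cells come in clumps, and we wish to count each clump once. Let $M$ be the number of $y\in B(0,4n)$ for which $D_y$ occurs, and define
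$$\gamma_N(z)=\rho^{-N}\,\mathbb E_z[1_{D_0}/M],$$
with $0/0=0$. This function depends only on $B(0,6n)$.

**Proposition 7.3** *For $N\ge2$ we have $0\le\gamma_N\le C$, and:*

*(a) Changing $z$ in cell $y$ changes $\gamma_N(z)$ by at most $Ce^{-c|y|}$.*

*(b) Moving one point of $z$ a distance $\varepsilon$ within its cell changes $\gamma_N(z)$ by at most $C\varepsilon$.*

*(c) For every locally finite $z$, the limit $\gamma(z)=\lim_N\gamma_N(z)$ exists.*

*(d) The numbers $a=\mathbb E\gamma(\eta_0)$ and $b=\gamma(\emptyset)$ are positive.*

**Proof:** Boundedness is Lemma 7.2. Let $M_\ell$ count only the undecided cells in $B(0,\ell)$, where $\ell\le4n$. By the bound on $\mathbb P_z(D_0\cap D_y)$, replacing $M$ by $M_\ell$ changes $\gamma_N$ by at most $Ce^{-c\ell}$.

(a) We may assume $|y|\le6n$. Take $\ell=\lfloor|y|/10\rfloor$ and apply the second bound of Lemma 7.1 to $\psi=1_{D_0}/M_\ell$.

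(b) Use the same reversed noise for both patterns. Let $E\in\mathcal G_2$ be the event that $\Pi_1'\cup\Pi''_1$ meets the symmetric difference of the unit balls around the two positions. Its probability is at most $C\varepsilon$. Outside $E$, the $\Pi_k$ with $k\ge1$ are unchanged, and $\Pi_0$ changes only by the move. The moved point keeps its neighbours in $\Pi_1$, so no $D_y$ changes. By (5), $\mathbb P_z(E\cap D_0)\le C\varepsilon\theta^n$ for both patterns.

(c) Fix $\ell$ and $\varepsilon$. Let $\mathcal N$ consist of the patterns whose restriction to $B(0,\ell)$ arises from that of $z$ by moving points within their cells, through a total distance of at most $\varepsilon$. This set has positive stationary probability. By (a) and (b), for large $N$,
$$\Big|\gamma_N(z)-\rho^{-N}\mathbb E\big[1_{D_0}/M_\ell\ \big|\ \eta_0\in\mathcal N\big]\Big|\le C(\varepsilon+e^{-c\ell}).$$
The second term converges by Proposition 6.4. As $\ell$ and $\varepsilon$ are arbitrary, $\gamma_N(z)$ is a Cauchy sequence.

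(d) Lemma 7.2 gives $\mathbb E_\emptyset[1_{D_0}M]\le C\theta^n$. By the Cauchy–Schwarz inequality, $b>0$ will follow from $\mathbb P_\emptyset(D_0)\ge c\theta^n$.

Let $O$ be the event that $\eta_1$ has exactly one point $w$ in $B(0,1)$, that $w$ lies in cell 0, and that $w\notin\eta_1^-$. In equilibrium, $O$ occurs if the following three things happen:

* $\Pi_1$ has exactly one point $w$ in $B(0,1)$, and it lies in cell 0;
* $\Pi_2$ has exactly one point in $w+G$;
* that point is undecided and absent from $\eta_2$.

Hence $\mathbb P(O)\ge cq^0_{n-3}\ge c\theta^n$.

By Lemma 7.2, $\varphi(z)=\mathbb P^1_z(O)$ is within $\varepsilon=C\theta^ne^{-c\ell}$ of a function of the pattern in $B(0,\ell)$, for $\ell\ge10$. Fix $\ell$, independently of $n$, so that $\varepsilon\le\mathbb P(O)/4$. Under $\mathbb P_\emptyset$ the layer $\eta_1$ is Poisson, so (6) gives $\mathbb P(O)\le C_\ell\,\mathbb P_\emptyset(O)+2\varepsilon$. Thus $\mathbb P_\emptyset(O)\ge c\theta^n$.

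On $O$ the layer $\eta_1^-$ is empty in $B(0,1)$. With conditional probability at least $c$, the process $\Pi''_0$ has a point in cell 0 within distance 1 of $w$. Such a point lies in $\eta_0^+$ but not in $\eta_0=\emptyset$, so $D_0$ occurs. This proves $b>0$.

Finally, (a) shows that $\gamma\ge b/2$ on patterns which are empty in a large box. Hence $a>0$. □

## 8 The size of the bias

We return to the torus, with $L\ge24N$. The set $B(0,6n)$ does not wrap around, so $u_n$ and $\gamma_N$ are the same as in $\mathbb R^d$. Put
$$\Gamma(z)=\sum_{x\in\Lambda}\gamma_N(z-x).$$

**Lemma 8.1** *For large $N$ we have $H=\rho^N\Gamma+\mathcal E$, where $|\mathcal E|\le VN^C\rho^{2N}$. Changing one cell changes $\mathcal E$ by at most $N^C\rho^{2N}$.*

**Proof:** For $S\subseteq\Lambda$ put
$$H_S=-\log\mathbb P_z(A_S),\qquad J_S=\sum_{y\in S}\frac{1_{D_y}}{\#\{w\in S\cap B(y,4n):D_w\text{ occurs}\}}.$$
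Then $H_\Lambda=H$ and $\mathbb E_zJ_\Lambda=\rho^N\Gamma$. Let $x\notin S$ and $S_1=S\cap B(x,4n)$. We claim that both $H_{S\cup\{x\}}-H_S$ and $\mathbb E_z[J_{S\cup\{x\}}-J_S]$ equal
$$\mathbb P_z(D_x\cap A_{S_1})+O(n^Cu_n^2). \tag{7}$$

For the first difference let $S_3=S\setminus B(x,8n)$ and $S_2=S\setminus(S_1\cup S_3)$. Then
$$\mathbb P_z(D_x\mid A_S)=\frac{\mathbb P_z(D_x\cap A_{S_1}\cap A_{S_2}\mid A_{S_3})}{\mathbb P_z(A_{S_1\cup S_2}\mid A_{S_3})}.$$
By Lemma 5.1 the denominator is $1-O(n^du_n)$. For $y\in S_2$ we have
$$\mathbb P_z(D_x\cap D_y\mid A_{S_3})=\mathbb P_z(D_x)\,\mathbb P_z(D_y\mid A_{S_3})\le2u_n^2 .$$
So $A_{S_2}$ may be dropped from the numerator at a cost $O(n^du_n^2)$. The remaining event $D_x\cap A_{S_1}$ is independent of $A_{S_3}$. Since $H_{S\cup\{x\}}-H_S=-\log(1-\mathbb P_z(D_x\mid A_S))$, we obtain (7).

The difference $J_{S\cup\{x\}}-J_S$ vanishes outside $D_x$ and has modulus at most $\nu$. Except with probability $O(n^{2d}u_n^2)$, any two undecided cells in $B(x,8n)$ are within distance $4n$ of each other. Suppose that this holds and that $D_x$ occurs. Then these cells contribute exactly 1 to $J_{S\cup\{x\}}$. They contribute 1 to $J_S$ unless $A_{S_1}$ occurs, in which case they contribute 0. All other terms are unchanged, which gives (7) again.

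Adding the cells of $\Lambda$ one at a time now bounds $|\mathcal E|$. For the second statement take $S=\Lambda\setminus B(x,2n)$. Then $H_S-\mathbb E_zJ_S$ does not depend on cell $x$ of $z$, and at most $(4n+1)^d$ cells remain to be added. □

The next identity shows that the density of undecided clumps really depends on the output.

**Lemma 8.2** *We have $\mathbb P_\emptyset(T\le N)=t_N$. If $z\oplus G$ covers the torus and $N\ge2$, then $\mathbb P_z(T\le N)=t_{N-1}$.*

**Proof:** The event $\{T\le N,\ \eta_0=\emptyset\}$ is the event $\{\eta_0^+=\emptyset\}$, and $\eta_0^+$ arises from $\eta_n=\emptyset$. Dividing its probability by $\pi(Y=\emptyset)$ gives (2).

If $z\oplus G$ covers the torus, then under $\mathbb P_z$ we have $\eta_1=\emptyset$ and $\Pi_0=z$. Every point of $\eta_1^+$ would remove a point of $z$. So $T\le N$ if and only if $\eta_1^+=\emptyset$. The layer $\eta_1^+$ arises from $\eta_{n-1}=\emptyset$, and hence
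$$\mathbb P_z(T\le N)=\frac{\mathbb P(\eta_1=\emptyset\mid\eta_{n-1}=\emptyset)}{\mathbb P(\eta_1=\emptyset)}=\frac{\mathbb P(\eta_{n-1}=\emptyset\mid\eta_1=\emptyset)}{\mathbb P(\eta_{n-1}=\emptyset)}.$$
Read in increasing order, the layers lead from the $X$-layer $\eta_1$ to the $Y$-layer $\eta_{n-1}$ in $2(N-1)-1$ half-sweeps. So the last ratio is $t_{N-1}$. □

Lemmas 8.1 and 8.2 give
$$\log(1/t_N)=H(\emptyset)=V\rho^N(b+o(1)). \tag{8}$$
Now apply them to the grid $z^*=(d^{-1}\mathbb Z)^d$. This pattern is invariant under shifts by cells, and $z^*\oplus G$ covers the torus. Comparing with (8) for $N-1$ gives
$$\gamma(z^*)=b/\rho>b=\gamma(\emptyset). \tag{9}$$

**Lemma 8.3** *Let $N\to\infty$ with $L\ge24N$. Then $\mathbb E\Gamma(Y)/V\to a$, and $(\Gamma(Y)-\mathbb E\Gamma(Y))/\sqrt V$ converges in law to a centred normal variable with variance*
$$\sigma^2=\sum_{x\in\mathbb Z^d}\operatorname{Cov}\big(\gamma(\eta_0),\gamma(\eta_0-x)\big)\in(0,\infty).$$

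**Proof:** Let $Y^{(j)}$ be the layer 0 obtained from an empty layer $j$. For a function $\varphi$ put
$$\varphi^{[j]}_x=\varphi\big((Y^{(j)}-x)\cap B(0,j)\big).$$
This depends only on the noise in $B(x,2j)$. By Lemma 4.1 and Proposition 7.3(a), $\gamma_N(Y-x)$ is within $Ce^{-cj}$ of $(\gamma_N)^{[j]}_x$ in $L^1$. The same holds for $\gamma$ in $\mathbb R^d$. With Proposition 7.3(c) this gives the convergence of the mean and the absolute convergence of the series.

Fix $k$ and let $\zeta_x=\gamma_N(Y-x)-\gamma_x^{[k]}$. This variable is bounded, and it is within $Ce^{-cj}$ of $(\gamma_N)_x^{[j]}-\gamma_x^{[\min(j,k)]}$ in $L^1$. Taking $j$ just below $|x|/4$ shows that
$$|\operatorname{Cov}(\zeta_0,\zeta_x)|\le\min(\mathbb E\zeta_0^2,\ Ce^{-c|x|}).$$
Also $\limsup_N\mathbb E\zeta_0^2\le Ce^{-ck}$. Hence $\limsup_N V^{-1}\operatorname{Var}\sum_x\zeta_x$ tends to zero as $k\to\infty$.

The field $\gamma^{[k]}$ is bounded, stationary and $4k$-dependent, so it obeys the central limit theorem. Its asymptotic variance tends to $\sigma^2$ as $k\to\infty$. This proves the convergence in law, and also $\operatorname{Var}\Gamma/V\to\sigma^2$.

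It remains to show $\sigma>0$. Let $Q=B(0,\ell)$ and fix any pattern outside $Q$. By Proposition 7.3(a), filling $Q$ with $z^*$ instead of leaving it empty changes $\Gamma$ by
$$(2\ell+1)^d\big(\gamma_N(z^*)-\gamma_N(\emptyset)\big)+O(\ell^{d-1}).$$
By (9) we can fix $\ell$ so that this is at least 2 for all large $N$. By Proposition 7.3(a) and (b), the change is still at least 1 on a fixed set of small perturbations of $z^*\cap Q$. This set has positive Poisson probability.

Place at least $cV$ disjoint translates $Q_i$ of $Q$ in the torus. Given $X$, the restrictions of $Y$ to disjoint sets are independent. Therefore
$$\operatorname{Var}\Gamma\ge\sum_i\mathbb E\operatorname{Var}\big(\mathbb E[\Gamma\mid X,Y\cap Q_i]\ \big|\ X\big).$$
With probability at least $c$, the pattern $X$ misses $Q_i\oplus G$. Then $Y\cap Q_i$ is Poisson, and the conditional variance is at least $c$ by the previous paragraph. Thus $\operatorname{Var}\Gamma\ge cV$. □

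**Proof of Theorem 3.1:** The statement about $t_N$ is (8). Take any sequence with $N\to\infty$ and $L\ge24N$, and put
$$\lambda=\sqrt V\rho^N,\qquad\xi=\big(H(Y)-\mathbb EH(Y)\big)/\lambda .$$
By Lemma 8.1 and Proposition 7.3(a), changing one cell changes $H$ by at most $C\rho^N$. Lemma 4.3(b) gives
$$\mathbb Ee^{r\xi}\le e^{Cr^2}\qquad\text{for all real }r. \tag{10}$$
The same lemma shows that $(\mathcal E-\mathbb E\mathcal E)/\lambda\to0$ in probability. By Lemma 8.3, $\xi$ converges in law to $N(0,\sigma^2)$. Jensen's inequality and (10) give
$$\log(1/s_N)=\mathbb EH-\log\mathbb Ee^{-\lambda\xi}=V\rho^N(a+o(1))+O(V\rho^{2N}),$$
which is the statement about $s_N$.

The biased law has density $h=e^{-\lambda\xi}/\mathbb Ee^{-\lambda\xi}$, and $\Delta_N=\frac12\mathbb E|h-1|$. By passing to subsequences it suffices to treat three cases.

(1) Suppose $\lambda\to\lambda_0\in(0,\infty)$. By (10), $\Delta_N$ converges to the total variation distance between $N(0,1)$ and $N(\sigma\lambda_0,1)$. This is $2\Phi(\sigma\lambda_0/2)-1$.

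(2) Suppose $\lambda\to0$. By (10), $(h-1)/\lambda+\xi\to0$ in $L^1$. So $\Delta_N\sim\sigma\lambda/\sqrt{2\pi}\sim2\Phi(\sigma\lambda/2)-1$.

(3) Suppose $\lambda\to\infty$. Since $\sigma>0$, the probability $\mathbb P(\xi<-r)$ has a positive limit for every $r$. Hence $\lambda^{-1}\log\mathbb Ee^{-\lambda\xi}\to\infty$. As $\xi$ is tight, $h\to0$ in probability, and so $\Delta_N\to1$. □

## 9 When is the sampler fast?

In the mixture model, $D_0(0,n)$ requires a chain of points, one from each of $\Pi_0,\dots,\Pi_{n-1}$, with consecutive distances at most 1. Counting such chains shows that the sampler is fast if $\beta_1\beta_2(\operatorname{vol}G)^2<1$.

The full range can be described in terms of equilibrium alone. We treat the mixture model together with the chequerboard heat-bath sampler of the ferromagnetic Ising model. Both are monotone, the former for the order of [14] in which $X$ increases and $Y$ decreases.

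For the mixture model let $\pi_\ell^+$ be the model in $Q=B(0,\ell)$ with no $Y$-points allowed within distance 1 of the complement of $Q$. Define $\pi_\ell^-$ by excluding $X$-points instead. Let $\varphi$ be the number of $X$-points minus the number of $Y$-points in cell 0. For the Ising model use plus and minus boundary conditions, and let $\varphi$ be the sum of the spins in cell 0. The influence of the boundary is
$$w_\ell=\pi_\ell^+(\varphi)-\pi^-_\ell(\varphi).$$
The following argument is that of Martinelli and Olivieri [17], adapted to our samplers.

**Proposition 9.1** *In either model the sampler is fast if and only if $w_\ell\le Ce^{-c\ell}$ for some $C,c>0$.*

**Proof:** Let $m_N$ be the mean difference in $\varphi$ between the two extreme paths after $N$ sweeps. It is the same for all $L\ge8N$, and it bounds the probability that the paths differ in a given cell.

Suppose that the sampler is fast. Then $m_N$ decays exponentially, by Lemma 4.1 and the Cauchy–Schwarz inequality. If $\ell>2N+1$, the boundary of $Q$ does not affect cell 0 within $N$ sweeps. Starting the samplers of $\pi^\pm_\ell$ in equilibrium then gives $w_\ell\le m_N$.

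Conversely, suppose that $w_\ell$ decays exponentially. With common noise, the samplers of $\pi_\ell^\pm$ bound the unrestricted sampler in $Q$ from above and below, if they do so initially. Letting time tend to infinity gives $\limsup_Nm_N\le w_\ell$, so $m_N\to0$. It also shows that the restriction of $\pi$ to $Q$ lies stochastically between $\pi_\ell^-$ and $\pi_\ell^+$.

On a large torus, run the extreme paths and a stationary path for $2N$ sweeps. The extreme paths differ in $Q$ at time $N$ with probability at most $(2\ell+1)^dm_N$. Given the past, their final mean difference is at most $m_N$. If instead they agree in $Q$, they agree there with the stationary path. We then bound them by the samplers of $\pi^\pm_\ell$ started from that path, whose mean difference is at most $w_\ell$. Thus
$$m_{2N}\le(2\ell+1)^dm_N^2+w_\ell .$$
If $m_N>0$, take $\ell$ to be a large multiple of $\log(1/m_N)$. This gives $m_{2N}\le m_N^{3/2}$ for all large $N$. Hence $(8N)^dm_N<6^{-d}$ for some $N$, and the sampler is fast. □

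For the Ising model the condition holds at every temperature above the critical one, and in every non-zero field; see Ott [18] and the references there. For what is known about the phase diagram of the mixture model see Dereudre and Houdebert [8].

## 10 Conclusion

For fast two-component Gibbs samplers, unmodified CFTP is asymptotically interruptible. For the mixture model the criterion is sharp. The bias is not zero, but it vanishes in the limit exactly when the success probability is $\exp(-o(\sqrt V))$. A user who wants no bias at all can use Thönnes' algorithm, whose runs need to be longer by at most a bounded number of sweeps.

The results have limits. They concern periodic windows, and they measure running time in transitions, as [21] does. They say nothing about critical points, phase coexistence or dominated CFTP. For lattice models we have proved Theorem 2.4 only. Our lower bound on the bias rests on Lemma 8.2, which uses the covering patterns special to the mixture model. It would be interesting to know whether a bias of constant order survives at a critical point.
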